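\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\wt}{wt}

\begin{document}
\title{Graph topology and the smallest error of the Bethe approximation
for the critical Ising model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The loop series expresses the ratio of a partition function to its Bethe
approximation as a sum over generalized loops. For homogeneous beliefs this
sum is the graph polynomial $\theta_G(\beta,\gamma)$ of Watanabe and Fukumizu.

We determine how small the choice of the graph can make this ratio for the
symmetric fixed point of the zero-field Ising ferromagnet. Fix an integer
$d\ge3$. Among simple graphs with $N$ nodes and $dN/2$ edges, the minimum of
$\theta_G(1/(d-1),0)$ has order $N^{1/4}/\sqrt{\log N}$. We also find the order
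of the minimum for every $0<\beta\le1/(d-1)$; one regular graph attains all
these orders. At $\beta=1/(d-1)$, every $d$-regular graph requires
$e^{\Omega(\sqrt N)}$ terms of the series to recover half of the partition
function, and this is sharp.
\end{abstract}

\section{Introduction}
The partition function $Z$ of a Markov random field is a sum over exponentially
many states. The Bethe approximation $Z_B$, computed by Loopy Belief
Propagation (LBP), is a widely used substitute. It is exact on trees, so its
error is caused by the cycles of the graph.

Chertkov and Chernyak \cite{CC} expanded $Z/Z_B$ over generalized loops.
Watanabe and Fukumizu \cite{WF,WF2} wrote the expansion as a polynomial,
bounded the number of its terms, and proposed the specialization $\theta_G$ as
a tool for relating the error to the topology of $G$. They observed that $Z_B$
is close to $Z$ when the variables of the polynomial are small. This leaves two
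questions. How small can $\theta_G$ be on the most favorable graph of a given
size? How few terms of the series can suffice?

For ferromagnetic models it is known that $Z/Z_B\ge1$ \cite{SWW,Ruozzi}. For
the homogeneous Ising ferromagnet on $d$-regular graphs with $N$ nodes and
growing girth, the ratio is $e^{o(N)}$ \cite{DM}. Thus the bound $1$ is optimal
on the exponential scale; see also \cite{Csikvari}. These results do not decide
whether a well chosen graph keeps the ratio bounded up to the critical point
$\beta=1/(d-1)$.

In this paper we show that no graph does. For fixed $d\ge3$ and large $N$ with
$dN$ even,
\[
\min_{|V|=N,\ |E|=dN/2}\theta_G\Big(\frac1{d-1},0\Big)
\asymp\frac{N^{1/4}}{\sqrt{\log N}},
\]
where the minimum runs over simple graphs. Theorems \ref{thmall} and
\ref{thmupper} give the order for all smaller $\beta>0$ as well. The lower
bound holds for every real $\gamma$, while the matching construction is for
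$\gamma=0$. The value $\theta_G(\beta,0)$ is the error at the symmetric fixed
point of LBP. On a $d$-regular graph there is no other fixed point in this
range of $\beta$. For such graphs at the critical point, we also determine the
least possible number of terms, on the logarithmic scale, and the order of the
least possible error of the pair marginals.

Several earlier works are related. The exponent $1/4$ is the mean-field
exponent expected for the average over random regular graphs; compare
\cite{Can}. The main point here is that it bounds every graph from below. The
logarithm has the same origin as the one in McKay's bound for spanning trees of
regular graphs \cite{McKay}: cycles can be avoided only up to logarithmic
length. The closest method is that of Srimani, Verstraete and Yang \cite{SVY}.
In their work on Eulerian orientations, they pass from non-backtracking walks
to cycles in a subgraph with few cycles through each node. We instead give each
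node a damping weight, which keeps the exact leading constant for cycles of
length up to order $\sqrt N$. Irregular graphs are treated by expanding around
a second fixed point.

\section{Bethe approximation and the loop series}
In this section we fix the notation and recall the results that we use.
A graph $G=(V,E)$ is simple, has $N\ge2$ nodes, and need not be connected.
The node $i$ has neighbors $N(i)$ and degree $d_i$. Throughout, $d\ge3$ is an
integer and $q:=d-1$. The letters $c,C$ denote positive constants that depend
only on $d$ and may change from line to line.

\subsection{Loop series expansion}
Let $p(x)=Z^{-1}\prod_{ij\in E}\psi_{ij}(x_i,x_j)$ on $\{\pm1\}^V$, with
$\psi_{ij}>0$. For locally consistent beliefs $b=\{b_i,b_{ij}\}$ put
\[
F(b):=\sum_{ij\in E}\big(\mathbb E_{b_{ij}}\log\psi_{ij}+H(b_{ij})\big)
-\sum_{i\in V}(d_i-1)H(b_i),
\]
where $H$ is the entropy. A fixed point of LBP with beliefs $b$ gives
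$Z_B=e^{F(b)}$ and the variables
\[
\gamma_i=\frac{b_i(1)-b_i(-1)}{\sqrt{b_i(1)b_i(-1)}},\qquad
\beta_{ij}=\frac{b_{ij}(1,1)b_{ij}(-1,-1)-b_{ij}(1,-1)b_{ij}(-1,1)}
{\sqrt{b_i(1)b_i(-1)b_j(1)b_j(-1)}}.
\]
Let $f_0=1$, $f_1=0$ and $f_{n+1}(x)=xf_n(x)+f_{n-1}(x)$. Theorem 2 of
\cite{WF}, applied to each component, states that
\begin{equation}\label{LSE}
\frac Z{Z_B}=\sum_{s\subset E}r(s),\qquad
r(s):=\prod_{ij\in s}\beta_{ij}\prod_{i\in V}f_{d_i(s)}(\gamma_i),
\end{equation}
where $d_i(s)$ is the degree of $i$ in $s$. Only generalized loops, that is,
edge sets with no node of degree one, contribute. We write
$\theta_G(\beta,\gamma)$ for this sum when all $\beta_{ij}=\beta$ and all
$\gamma_i=\gamma$. In the variables of \cite{WF}, $\gamma=\xi-\xi^{-1}$.

The polynomial $f_n$ has nonnegative coefficients and the parity of $n$, and
$f_n(0)=1$ for even $n$. Hence $\theta_G(\beta,0)$ is the sum of $\beta^{|s|}$
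over the \emph{even} sets $s$, those with all degrees even. Moreover, if all
$\beta_{ij}\ge0$ and all $\gamma_i$ have the same sign, then $r(s)\ge0$, as
noted in \cite{SWW}, and
\begin{equation}\label{even}
\sum_s r(s)\ge\sum_{s\text{ even}}\ \prod_{ij\in s}\beta_{ij}\ge1 .
\end{equation}
For $\beta\ge0$, the value $\theta_G(\beta,\gamma)$ does not increase when we
lower $\beta$ or delete edges.

\subsection{The Ising ferromagnet}
Let $\psi_{ij}=1+\beta x_ix_j$ with $0<\beta<1$. A fixed point of LBP is a
family of numbers $a_{ij}\in(-1,1)$, indexed by directed edges, such that
\begin{equation}\label{BP}
\artanh a_{ij}=\sum_{k\in N(i)\setminus\{j\}}\artanh(\beta a_{ki}).
\end{equation}
Its beliefs are
\begin{equation}\label{belief}
b_{ij}(x_i,x_j)=
\frac{(1+\beta x_ix_j)(1+a_{ij}x_i)(1+a_{ji}x_j)}{4(1+\beta a_{ij}a_{ji})}.
\end{equation}
The symmetric fixed point $a=0$ has $Z_B=2^N$ and $Z/Z_B=\theta_G(\beta,0)$.
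It is the only fixed point if all degrees are at most $d$ and $\beta\le1/q$,
because $\artanh(\beta\tanh h)<\beta h$ for $h>0$.

In section \ref{secall} we use a theorem of Koehler \cite{Koehler}: on every
graph, the iteration of (\ref{BP}) started from $a\equiv1$ converges to a
global maximizer of $F$. In particular, \emph{the maximum of $F$ is attained at
a fixed point with all $a_{ij}\ge0$}.

\section{Derivation of the lower bound}
In this section $G$ has maximum degree at most $d$, and all constants are
absolute. We write
\[
\beta=\frac{e^{-\varepsilon}}q,\qquad \ell_0:=\lceil\log_qN\rceil,\qquad
D=D(G):=\sum_{i\in V}\Big(1-\frac{d_i}d\Big)=N-\frac{2|E|}d .
\]

\subsection{Weight of the cycles}
Let $w_i$ be the sum of $\beta^{|\Gamma|}$ over the cycles $\Gamma$ through
$i$. We want to bound from below
\[
A=A(G):=\sum_{i\in V}w_i=\sum_\Gamma|\Gamma|\,\beta^{|\Gamma|}.
\]

A \emph{walk} will always be non-backtracking: it is a sequence
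$P=(i_0,\dots,i_\ell)$ of successively adjacent nodes with
$i_{t-1}\ne i_{t+1}$. Given numbers $z_i\in[0,1]$, its weight is
$\wt(P):=\beta^\ell\prod_{t=0}^\ell z_{i_t}$. A \emph{closed geodesic} is a
walk with $\ell\ge3$, $i_\ell=i_0$ and $i_1\ne i_{\ell-1}$. It has a root and
an orientation. Let $T$ be the sum of $\beta^\ell\prod_{t=1}^\ell z_{i_t}$ over
all closed geodesics.

First, we show that $T$ is large whenever most $z_i$ are close to one.

\begin{lem}\label{lemlow}
Let $0<\varepsilon\le1/2$ and $\delta:=\big(2D+\sum_i(1-z_i)\big)/N$. Then
\[
T\ge\frac1\varepsilon-2\ell_0-4-\frac{4\delta}{\varepsilon^2}.
\]
\end{lem}

\begin{proof}
For $\ell\ge1$, let $M_\ell(i,j)$ be the total weight of the walks of length
$\ell$ from $i$ to $j$. We estimate
$S:=\sum_{\ell\ge\ell_0}\|M_\ell+M_{\ell+1}\|^2$ from both sides, using the
Frobenius norm.

At most $dq^{\ell-1}$ walks of length $\ell$ have a given node at a given
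position. So the number $W_\ell$ of walks of length $\ell$ satisfies
$W_1=d(N-D)$ and $W_{\ell+1}\ge qW_\ell-dq^{\ell-1}\sum_i(d-d_i)$. As
$d/q\le2$, induction gives $W_\ell\ge dq^{\ell-1}(N-2\ell D)$. Together with
$\prod_tz_{i_t}\ge1-\sum_t(1-z_{i_t})$, this yields
\[
\frac1N\sum_{i,j}M_\ell(i,j)\ge
\frac dq\,e^{-\varepsilon\ell}\big(1-(\ell+1)\delta\big).
\]
We apply the Cauchy--Schwarz inequality $\|M\|\ge N^{-1}\sum_{i,j}M(i,j)$ and
the bound $\max(1-x,0)^2\ge1-2x$. Then
\begin{equation}\label{Slow}
\frac S{2(d/q)^2}\ge
2\sum_{\ell\ge\ell_0}e^{-2\varepsilon(\ell+1)}\big(1-2(\ell+2)\delta\big)
\ge\frac1\varepsilon-2(\ell_0+1)-\frac{4\delta}{\varepsilon^2}.
\end{equation}
The last step uses
$2\sum_{j\ge j_0}e^{-2\varepsilon j}\ge e^{-2\varepsilon j_0}/\varepsilon
\ge1/\varepsilon-2j_0$ and
$\sum_{j\ge0}(j+1)e^{-2\varepsilon j}=(1-e^{-2\varepsilon})^{-2}
\le\varepsilon^{-2}$.

On the other hand, $S/2$ is at most the sum of $\wt(P)\wt(P')$ over ordered
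pairs of walks with the same first node and the same last node, of lengths
$(\ell,\ell)$ or $(\ell,\ell+1)$ with $\ell\ge\ell_0$. The pairs with $P=P'$
contribute at most $\sum_{\ell\ge\ell_0}Ndq^{\ell-1}q^{-2\ell}\le2d/q$.

In any other pair, let $a$ and $b$ be the lengths of the longest common initial
and final segments. Then $a+b<\ell$. This is clear for equal lengths. For
unequal lengths, $a+b\ge\ell$ would force two consecutive nodes of $P'$ to
coincide. Remove the two common segments. The rest of $P$, followed by the
reverse of the rest of $P'$, is a closed geodesic, say of length $n$.

This geodesic and the two segments determine the pair, because the segments are
attached at the positions $0$ and $\lfloor n/2\rfloor$. A segment must leave
the geodesic by an edge other than the two used at that position. So there are
at most $(d-2)q^{a-1}$ segments of length $a\ge1$, and each end contributes a
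factor of at most
\[
1+\sum_{a\ge1}(d-2)q^{a-1}\beta^{2a}\le\frac dq .
\]
Since $z_i\le1$, we obtain $S/2\le(d/q)^2T+2d/q\le(d/q)^2(T+2)$. Compare this
with (\ref{Slow}).
\end{proof}

Secondly, we choose the $z_i$ so that they compensate for the
self-intersections of a walk.

\begin{lem}\label{lemup}
Let $0<\beta\le1/q$ and $K\ge2$. There are $z_i\in(0,1]$ such that
\[
\sum_i(1-z_i)\le8KA,\qquad T\le2A+16A/K .
\]
\end{lem}

\begin{proof}
As $d\beta^2\le3/4$, the equations $u_i=2w_i+\beta^2\sum_{j\in N(i)}u_j$ have a
nonnegative solution, and $\sum_iu_i\le8A$. Put $z_i:=1/(1+Ku_i)$. The first
assertion follows from $1-z_i\le Ku_i$.

An \emph{excursion} at $i$ is a walk of positive length from $i$ to $i$ that
does not visit $i$ in between. We claim that the excursions at $i$ of length at
most $L$ have total weight at most $z_i^2u_i$, for all $i$ and $L$. This is
trivial for $L=0$. Assume it for $L$.

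A walk from $j$ to $j$ is a concatenation of $k\ge0$ excursions. Among such
walks of length at most $L$, those with a given $k$ have total weight at most
$z_j(z_ju_j)^k$. We have
\begin{equation}\label{closed}
\sum_{k\ge0}z_j(z_ju_j)^k=\frac1{1+(K-1)u_j}\le1,\qquad
\sum_{k\ge1}z_j(z_ju_j)^k\le u_j .
\end{equation}
Take an excursion at $i$ of length at most $L+1$, and remove its first and last
steps. What remains is a walk in $G-i$ between two neighbors $j,j'$ of $i$.

If $j=j'$, this walk has positive length. By (\ref{closed}), these excursions
contribute at most $z_i^2\beta^2\sum_{j\in N(i)}u_j$.

If $j\ne j'$, loop erasure writes the walk as a simple path from $j$ to $j'$,
with a closed walk, possibly of length zero, inserted at each node of the path.
Its weight is $\beta^m$ times the product of the weights of the inserted walks,
where $m$ is the length of the path. By (\ref{closed}), summing over the
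insertions gives at most $\beta^m$. The path and the node $i$ form an oriented
cycle, so these excursions contribute at most $2z_i^2w_i$. The two cases add up
to at most $z_i^2u_i$, which proves the claim.

A closed geodesic with root $i$ is either one excursion with $j\ne j'$, or a
concatenation of at least two excursions. Since $z_iu_i\le\min(u_i,1/K)$, the
root $i$ contributes to $T$ at most
\[
2z_iw_i+\sum_{k\ge2}(z_iu_i)^k\le2w_i+2u_i/K .
\]
Summing over $i$ finishes the proof.
\end{proof}

\subsection{Growth of $\theta_G$}
Fix a real $\gamma$, and abbreviate
$\theta[\varepsilon]:=\theta_G(e^{-\varepsilon}/q,\gamma)$. The numbers
$r(s)/\theta[\varepsilon]$ form a probability distribution on generalized
loops. The mean number of edges is
\[
m(\varepsilon):=\frac{\sum_s|s|\,r(s)}{\theta[\varepsilon]}
=-\frac{\mathrm d}{\mathrm d\varepsilon}\log\theta[\varepsilon].
\]
It cannot be small, because a small generalized loop leaves room to add many
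cycles.

\begin{lem}\label{lemmean}
If $2/\sqrt N\le\varepsilon\le1/2$, then
\[
m(\varepsilon)\ge\frac1{2\varepsilon}
-\frac{14\sqrt N+4D}{\varepsilon^2N}-\ell_0-2 .
\]
\end{lem}

\begin{proof}
Put $K:=\varepsilon\sqrt N\ge2$. Lemmas \ref{lemlow} and \ref{lemup} give
\begin{equation}\label{cyc}
\Big(2+\frac{48}K\Big)A(G')+\frac{8D(G')}{K^2}\ge\frac1\varepsilon-2\ell_0-4
\end{equation}
for every spanning subgraph $G'$ of $G$.

A generalized loop $s$ touches at most $|s|$ nodes. Let $G_s$ be obtained by
deleting all edges at these nodes. Then $D(G_s)\le D+2|s|$. For a cycle
$\Gamma$ of $G_s$ we have $r(s\cup\Gamma)=r(s)\beta^{|\Gamma|}$, because
$f_0=f_2=1$. In the sum $\sum_sr(s)A(G_s)$, the term $r(s')$ therefore appears
with coefficient equal to the total length of those components of $s'$ that are
cycles. This coefficient is at most $|s'|$, so the mean of $A(G_s)$ is at most
$m(\varepsilon)$.

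Take the mean of (\ref{cyc}) with $G'=G_s$, and use $16/K^2\le8/K$. We get
\[
2\Big(1+\frac{28}K\Big)m(\varepsilon)\ge
\frac1\varepsilon-2\ell_0-4-\frac{8D}{K^2}.
\]
The assertion follows from $1-28/K\le(1+28/K)^{-1}\le1$.
\end{proof}

\begin{thm}\label{thmreg}
Let $G$ have maximum degree at most $d$, let $\gamma$ be real, and put
$\varepsilon_0:=(2\sqrt N+D)/N$. If
$\varepsilon_0\le\varepsilon_1\le\varepsilon_2\le1/(2\ell_0)$, then
\begin{equation}\label{ratio}
\theta[\varepsilon_1]\ge
e^{-9}\sqrt{\varepsilon_2/\varepsilon_1}\;\theta[\varepsilon_2].
\end{equation}
For every $\varepsilon\ge0$,
\begin{equation}\label{main1}
\theta[\varepsilon]\ge
\frac{e^{-9}}{\sqrt{2\ell_0(\varepsilon+\varepsilon_0)}}.
\end{equation}
\end{thm}

\begin{proof}
Integrate lemma \ref{lemmean} from $\varepsilon_1$ to $\varepsilon_2$. The
first term gives $\frac12\log(\varepsilon_2/\varepsilon_1)$. The second costs
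at most $(14\sqrt N+4D)/(N\varepsilon_0)\le7$, and the rest costs at most
$(\ell_0+2)/(2\ell_0)\le3/2$. This proves (\ref{ratio}).

For (\ref{main1}), take $\varepsilon_1=\varepsilon+\varepsilon_0$ and
$\varepsilon_2=1/(2\ell_0)$, and use
$\theta[\varepsilon]\ge\theta[\varepsilon_1]$ and
$\theta[\varepsilon_2]\ge1$. If $\varepsilon_1>\varepsilon_2$, the assertion
follows directly from $\theta[\varepsilon]\ge1$.
\end{proof}

\subsubsection*{Example 1}
A $d$-regular graph has $D=0$. At $\beta=1/q$, the Ising ferromagnet on any
such graph therefore satisfies
\[
Z\ge\frac{e^{-9}}2\,\frac{N^{1/4}}{\sqrt{\lceil\log_qN\rceil}}\;Z_B .
\]
Here $d$ may grow with $N$. For the complete graph the bound has order
$N^{1/4}$, the familiar factor of the critical Curie--Weiss model.

\section{Generalization to arbitrary degrees}\label{secall}
In this section we remove the restriction on the degrees. Put
\[
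\Xi_N(\varepsilon):=1+\frac1{\sqrt{(\varepsilon+N^{-1/2})\log N}} .
\]

\begin{thm}\label{thmall}
Let $G$ have $N$ nodes and at least $dN/2$ edges. For all $\varepsilon\ge0$ and
all real $\gamma$,
\[
\theta_G(e^{-\varepsilon}/q,\gamma)\ge c\,\Xi_N(\varepsilon).
\]
\end{thm}

By (\ref{even}), the same bound then holds for $Z/Z_B$ in any binary pairwise
model on $G$, at any fixed point where all $\beta_{ij}\ge e^{-\varepsilon}/q$
and all $\gamma_i$ have the same sign.

Let us explain the idea. Deleting edges to lower the degrees increases $D$ and
weakens (\ref{main1}). If many edges must be deleted, however, there is a fixed
point with a larger Bethe approximation than the symmetric one. We expand
around that fixed point, and its first term makes up for the loss.

\begin{proof}[Proof of theorem \ref{thmall}]
By (\ref{even}) and monotonicity we may assume that $\gamma=0$,
$|E|=\lceil dN/2\rceil$, $\varepsilon\le1$, and $N$ is large. Put
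\[
\lambda:=\varepsilon+N^{-1/2},\qquad U:=\{i:d_i>d\},\qquad
\Delta:=\sum_{i\in U}(d_i-d).
\]
Note that $\sum_{i\in U}d_i\le(d+1)\Delta$.

\emph{Choice of the fixed point.}
For the Ising ferromagnet with parameter $\beta$, let
$\Phi(\beta):=\max_bF(b)-N\log2\ge0$. This function is Lipschitz on $(0,1/2]$.
Where it is differentiable, its derivative equals $\partial F/\partial\beta$ at
any maximizer. We take a maximizer with $a_{ij}\ge0$, as provided by
\cite{Koehler}. Then (\ref{belief}) gives
\[
\Phi'(\beta)=\sum_{ij\in E}\frac{a_{ij}a_{ji}}{1+\beta a_{ij}a_{ji}}
\ge\frac12\sum_{ij\in E}a_{ij}a_{ji}.
\]
The interval $[e^{-\lambda}/q,\,e^{-\varepsilon}/q]$ has length at least
$c/\sqrt N$, and the integral of $\Phi'e^{-2\Phi}$ over it is at most $1/2$.
So we can fix $\beta$ in this interval such that, with $\Phi=\Phi(\beta)$,
\begin{equation}\label{aa}
\sum_{ij\in E}a_{ij}a_{ji}\le C\sqrt N\,e^{2\Phi}.
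\end{equation}

\emph{Bound on $\Delta$.}
Prescribe small node means $\mu_i$ and maximize $F$ over the edge beliefs. The
entropy of a node is $\log2-\mu_i^2/2+O(\mu_i^4)$. By Legendre duality for the
model on a single edge, whose covariance matrix is
$\left(\begin{smallmatrix}1&\beta\\ \beta&1\end{smallmatrix}\right)$, the
optimal edge term is
\[
\log4-\frac{\mu_i^2-2\beta\mu_i\mu_j+\mu_j^2}{2(1-\beta^2)}
+O(\mu_i^4+\mu_j^4).
\]
There is no cubic term by symmetry, and the error is uniform in $\beta\le1/2$.
Hence $\Phi\ge-Q/2-CN\max_i\mu_i^4$, where
\[
Q=\frac\beta{1-\beta^2}\sum_{ij\in E}(\mu_i-\mu_j)^2
+\sum_{i\in V}\Big(1-\frac{\beta d_i}{1+\beta}\Big)\mu_i^2 .
\]
Let $\alpha:=1/(d(d+1))$. Take $\mu_i=(1+\alpha)N^{-1/4}$ on $U$ and
$\mu_i=N^{-1/4}$ elsewhere. We have $\beta/(1-\beta^2)\le1$,
$\beta/(1+\beta)\ge1/d-C\lambda$ and $\sum_i(1-d_i/d)\le0$. Therefore
\[
\sqrt N\,Q\le\alpha^2(d+1)\Delta-\frac{2\alpha\Delta}d+C\lambda N
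=-\frac{\alpha\Delta}d+C\lambda N .
\]
Since $\sqrt N\le\lambda N$, it follows that
\begin{equation}\label{Delta}
\Delta\le C(\lambda N+\sqrt N\,\Phi)\le C\lambda Ne^{2\Phi}.
\end{equation}

\emph{Bound on the messages.}
Let $\sigma:=\sum_{ij\in E}(a_{ij}^2+a_{ji}^2)$. The function $\tanh$ is
increasing and subadditive on $[0,\infty)$. So (\ref{BP}) gives
$a_{ij}\le\beta\sum_{k\ne j}a_{ki}$, and $\beta a_{k'i}\le a_{ik}$ for
$k'\ne k$, where all indices run over $N(i)$. For $i\notin U$ we deduce
\[
\sum_ja_{ij}^2\le q\beta^2\sum_ka_{ki}^2+q\beta^2\sum_{k\ne k'}a_{ki}a_{k'i}
\le\frac12\sum_ka_{ki}^2+q\sum_ka_{ki}a_{ik}.
\]
For $i\in U$ the left hand side is at most $d_i$. Summing over $i$ gives
$\sigma/2\le2q\sum_{ij\in E}a_{ij}a_{ji}+(d+1)\Delta$. By (\ref{aa}) and
(\ref{Delta}),
\begin{equation}\label{sigma}
\sigma\le C\lambda Ne^{2\Phi}.
\end{equation}

\emph{Expansion around the fixed point.}
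The beliefs (\ref{belief}) have $\gamma_i\ge0$ and
\[
\frac{\beta_{ij}}\beta=
\sqrt{\frac{(1-a_{ij}^2)(1-a_{ji}^2)}{(1-\beta^2a_{ij}^2)(1-\beta^2a_{ji}^2)}},
\qquad\text{so}\qquad
1-a_{ij}^2-a_{ji}^2\le\frac{\beta_{ij}}\beta\le1 .
\]
Let $G'$ retain each edge $ij$ independently with probability
$\beta_{ij}/\beta$. We have $Z=2^N\theta_G(\beta,0)$, and our fixed point has
$Z_B=2^Ne^\Phi$. Thus (\ref{LSE}) and (\ref{even}) give
\begin{equation}\label{reexp}
\theta_G(\beta,0)\ge e^\Phi\sum_{s\text{ even}}\ \prod_{ij\in s}\beta_{ij}
=e^\Phi\,\mathbb E\,\theta_{G'}(\beta,0).
\end{equation}
With probability at least $1/2$, at most $2\sigma$ edges are missing from $G'$.
Deleting at most $\Delta$ further edges leaves a graph of maximum degree at
most $d$. By (\ref{Delta}) and (\ref{sigma}), this graph has
$D\le C\lambda Ne^{2\Phi}$. On this event (\ref{main1}) yields
\[
\theta_{G'}(\beta,0)\ge c\,e^{-\Phi}(\lambda\log N)^{-1/2}.
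\]
The factors $e^{\pm\Phi}$ cancel in (\ref{reexp}). Since
$\beta\le e^{-\varepsilon}/q$ and $\theta_G\ge1$, the theorem follows.
\end{proof}

We stress that, for the Ising ferromagnet, $\theta_G(\beta,0)$ refers to the
symmetric fixed point. On an irregular graph another fixed point may have a
smaller error.

\section{Graphs attaining the bound}
We now show that theorem \ref{thmall} cannot be improved at $\gamma=0$, even in
the logarithmic factor.

\begin{thm}\label{thmupper}
For all large $N$ with $dN$ even, there is a connected $d$-regular graph $G_N$
on $N$ nodes such that
\begin{equation}\label{plus}
\theta_{G_N}\big(e^{1/\sqrt N}/q,\,0\big)\le C\,\frac{N^{1/4}}{\sqrt{\log N}},
\end{equation}
and $\theta_{G_N}(e^{-\varepsilon}/q,0)\le C\,\Xi_N(\varepsilon)$ for all
$\varepsilon\ge0$.
\end{thm}

We use the pairing model. Each node carries $d$ points, and a pairing of the
$n:=dN$ points defines a $d$-regular multigraph. Let $e_k$ be the number of
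sets of $2k$ points that contain an even number of points of each node. For a
uniform pairing, the mean contribution to $\theta_G(1/q,0)$ of the sets with
$k$ edges is
\[
t_k:=\frac{q^{-k}e_k\,(2k-1)!!}{\prod_{j=0}^{k-1}(n-2j-1)}
=q^{-k}e_k\binom{n/2}k\Big/\binom n{2k}.
\]

\begin{lem}\label{lemtk}
For $1\le k\le n/2$ we have $t_k\le Ck^{-1/2}e^{-ck^2/N}$.
\end{lem}

\begin{proof}
The case $k=n/2$ is clear, since then $t_k\le q^{-n/2}$. Otherwise define $x>0$
by $qx^2=2k/(n-2k)$. Stirling's formula gives
\[
\binom{n/2}k\Big/\binom n{2k}\le C(qx^2)^k(1+qx^2)^{-n/2}.
\]
Let $\pi(x)$ be the even part of $(1+x)^d$. Let $X$ be a sum of $N$ independent
variables, each equal to $2j$ with probability $\binom d{2j}x^{2j}/\pi(x)$.
Then $e_k=\pi(x)^Nx^{-2k}\Pr(X=2k)$, so
\[
t_k\le Ce^{-N\varphi(x)}\Pr(X=2k),\qquad
\varphi(x):=\frac d2\log(1+qx^2)-\log\pi(x).
\]

We need a strict form of Bonami's two-point inequality $\varphi\ge0$. Let
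$\tau$ be the odd part of $(1+x)^q$ divided by its even part. Then
\[
x\varphi'(x)=d\Big(\frac{qx^2}{1+qx^2}-\frac{x\tau}{1+x\tau}\Big).
\]
We have $\binom q{2j+1}\le q\binom q{2j}$, with strict inequality for $j=1$.
Hence $\tau<qx$ for $x>0$, and $qx-\tau\ge cx^3$ near $0$. So $\varphi$ is
increasing and $\varphi(x)\ge c\min(x^4,1)\ge c\,(k/N)^2$.

If $k>N^{2/3}$, we gain the factor $k^{-1/2}$ by decreasing $c$. If
$k\le N^{2/3}$, every atom of a summand of $X$ has mass at most $1-\rho$, where
$\rho=ck/N$. The Kolmogorov--Rogozin inequality \cite{Rogozin} states that the
atoms of the sum then have mass at most $C(N\rho)^{-1/2}\le Ck^{-1/2}$.
\end{proof}

Summing lemma \ref{lemtk} gives $O(N^{1/4})$. The logarithm is gained by
forbidding short cycles.

\begin{proof}[Proof of theorem \ref{thmupper}]
Let $g:=\lfloor\frac14\log_qN\rfloor$. Regular graphs of girth greater than $g$
exist for large $N$ whenever $q^{2g-1}=o(N)$ \cite{MWW}. Let $G$ be given by a
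uniform pairing among those of girth greater than $g$. For large $N$ it is a
simple graph.

\emph{Probability of a partial pairing.}
We use the standard switching argument; see \cite{MWW}. Fix $j$ disjoint pairs
and two further points $a,b$. Take a pairing of girth greater than $g$ that
contains the $j$ pairs and $ab$. Choose a point $a'$, with partner $b'$,
outside the $j$ pairs, such that both nodes of $a'b'$ are at distance greater
than $g$ from both nodes of $ab$. There are at least $n-2j-R$ choices, where
$R=Cq^g\le CN^{1/4}$. Replace $ab,a'b'$ by $aa',bb'$.

A new cycle contains either an old path between the two removed edges, or an
old path joining the nodes of $ab$ without using $ab$. So the girth remains
greater than $g$. The new pairing contains the $j$ pairs, and it determines
both the old pairing and $a'$. Hence, given the $j$ pairs, $ab$ occurs with
probability at most $1/\max(1,n-2j-R)$.

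It follows that a partial pairing with $k$ pairs occurs in $G$ with probability
at most its probability in a uniform pairing, multiplied by
\[
\prod_{j=0}^{k-1}\Big(1+\frac R{\max(1,n-2j-R)}\Big).
\]
This product is at most $e^{CkR/N}$ for $k\le n/4$, and at most
$e^{CR\log N}$ for all $k$. For large $N$ it is therefore at most
$e^{k/\sqrt N}$.

\emph{Absence of short cycles.}
Fix one of the $e_k$ sets of $2k$ points. We claim that the fraction of its
pairings with no cycle of length at most $g$ is at most $g^{-1/2}$.

Split each node into nodes with two of these points each. A short cycle of the
resulting $2$-regular multigraph on $k$ nodes gives a short closed trail, and
hence a short cycle, before splitting. If $1\le k\le g$, the fraction is thus
zero. If $k>g$, reveal a uniform pairing by following one cycle after another,
as in the Feller coupling. For each $i=k-1,\dots,0$ there is one step with $i$
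unvisited nodes. Whatever the past, this step closes the current cycle with
probability $1/(2i+1)$. If it does so for some $1\le i\le g$, the unvisited
nodes must form a short cycle. So the fraction is at most
\[
\prod_{i=1}^g\frac{2i}{2i+1}\le\prod_{i=1}^g\sqrt{\frac i{i+1}}\le g^{-1/2}.
\]

\emph{Summation.}
A partial pairing with a short cycle never occurs in $G$. With
$\beta=e^{1/\sqrt N}/q$, the two estimates and lemma \ref{lemtk} give
\[
\mathbb E\,\theta_G(\beta,0)\le1+g^{-1/2}\sum_{k\ge1}e^{2k/\sqrt N}t_k
\le Cg^{-1/2}N^{1/4}.
\]
Thus some $d$-regular graph satisfies (\ref{plus}).

If this graph is disconnected, take an edge on a cycle in each of two
components, and exchange their ends so as to join the components. An even set
contains both or neither of the new edges, since they form a cut. It therefore
corresponds injectively to an even set of the same size in the old graph, and
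$\theta_G(\beta,0)$ does not increase. Repeating this step gives $G_N$.

It remains to treat $\varepsilon\ge0$. For $\varepsilon\le2/\sqrt N$, the bound
follows from (\ref{plus}) by monotonicity. For
$2/\sqrt N\le\varepsilon\le1/(2\ell_0)$, apply (\ref{ratio}) with
$\varepsilon_1=2/\sqrt N$ and $\varepsilon_2=\varepsilon$. This gives
$\theta[\varepsilon]\le C(\varepsilon\log N)^{-1/2}$. For larger $\varepsilon$
we have $\theta[\varepsilon]\le\theta[1/(2\ell_0)]\le C$.
\end{proof}

\section{Consequences at the critical point}
In this section $G$ is $d$-regular and $\beta=1/q$.

\subsection{Bound on the number of terms}
Theorem 4 of \cite{WF} bounds the number of all generalized loops of a
connected graph by an exponential function of $|E|-|V|+1$. To approximate $Z$,
one may hope to use far fewer terms. The next theorem tells how far this can
go.

\begin{thm}\label{thmterms}
Let $N$ be large, let $G$ be $d$-regular, and let $\beta=1/q$.
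\begin{enumerate}
\item For every real $\gamma$ and every $k\ge2\ell_0$,
\[
\sum_{|s|\le k}r(s)\le C\,\frac{\sqrt k}{N^{1/4}}\;\theta_G(1/q,\gamma).
\]
\item For $\gamma=0$, every collection of terms whose sum is at least
$\frac12\theta_G(1/q,0)$ has at least $e^{c\sqrt N}$ members.
\item For $\gamma=0$, $G=G_N$ and $0<\eta<1$, there is a collection of at most
$e^{C\sqrt N\log(2/\eta)}$ terms whose sum is at least
$(1-\eta)\theta_G(1/q,0)$.
\end{enumerate}
\end{thm}

\begin{proof}
In the first assertion we may assume $k\le\sqrt N/2$. The left hand side is at
most $e\,\theta[1/k]$. Apply (\ref{ratio}) with $\varepsilon_1=2/\sqrt N$ and
$\varepsilon_2=1/k$, and use $\theta[\varepsilon_1]\le\theta[0]$.

For the second assertion, choose $k=c\sqrt N$ so that the terms with $|s|\le k$
sum to at most $\theta[0]/4$. The other terms of the collection then sum to at
least $\theta[0]/4\ge1/4$, and each of them is at most $2^{-k}$.

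For the third assertion, (\ref{plus}) and (\ref{main1}) give
\begin{equation}\label{window}
\theta[-1/\sqrt N]\le C\,\theta[0]\qquad\text{on }G_N .
\end{equation}
Hence the terms with $|s|>k$ sum to at most $Ce^{-k/\sqrt N}\theta[0]$. This is
at most $\eta\,\theta[0]$ for some $k\le C\sqrt N\log(2/\eta)$. Each nonzero
term with $|s|\le k$ is at least $q^{-k}$, so there are at most
$q^k\theta[0]\le Cq^kN^{1/4}$ of them.
\end{proof}

\subsection{Error of the marginals}
For the Ising ferromagnet on $G$, the node beliefs are exact by symmetry. The
edge beliefs estimate $\mathbb E_p[x_ix_j]$ by $\beta$.

\begin{cor}
Let $N$ be large and $\beta=1/q$. On every $d$-regular graph, the Ising
ferromagnet satisfies
\[
\frac1{|E|}\sum_{ij\in E}\big(\mathbb E_p[x_ix_j]-\beta\big)\ge\frac c{\sqrt N}.
\]
On $G_N$ the left hand side is at most $C/\sqrt N$.
\end{cor}

\begin{proof}
Take $\gamma=0$. Differentiate $\log Z=N\log2+\log\theta_G(\beta,0)$ in
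$\beta$, and use $y/(1+\beta y)=(y-\beta)/(1-\beta^2)$ for $y=\pm1$. This shows
that the sum over the edges equals $(1-\beta^2)\,m(0)/\beta$.

The function $\log\theta[\varepsilon]$ is convex, so $m$ is nonincreasing. By
lemma \ref{lemmean},
\[
m(0)\ge m(56/\sqrt N)\ge\sqrt N/224-\ell_0-2 .
\]
On $G_N$, convexity and (\ref{window}) give
$m(0)/\sqrt N\le\log\big(\theta[-1/\sqrt N]/\theta[0]\big)\le C$.
\end{proof}

\end{document}
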